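\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{sectsty}
\sectionfont{\normalsize\bfseries}
\subsectionfont{\normalsize\sffamily}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\newcommand{\std}{\stackrel{\rm d}{\longrightarrow}}

\begin{document}

\begin{center}
{\large\bf On the consistency of the functional Mahalanobis distance:\\ a short proof}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\footnotesize
The functional Mahalanobis distance of Berrendero, Bueno-Larraz and Cuevas measures how far a curve lies from the mean of a stochastic process, relative to the variability of the process. Their main theorem states that the plug-in estimator of this distance is strongly consistent under a finite second moment. The original proof establishes the convergence, in operator norm, of the sample covariance operator, of its square root and of its regularized inverse. We give a proof that needs none of these three steps and no spectral theory. It rests on two elementary facts: the distance is the standard deviation of one linear functional of the process, and it is Lipschitz with a constant that does not depend on the covariance. The same facts give the other two theorems of that paper and, under a finite fourth moment, a root-$n$ rate.
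\end{abstract}

\noindent{\footnotesize{\bf Keywords:} functional data, Mahalanobis distance, strong consistency, Tikhonov regularization.}

\section{Introduction}\label{sec:intro}

\noindent\textit{The functional Mahalanobis distance and its estimation}

Let $X(t)$, $t\in[0,1]$, be a real, jointly measurable, second order process with mean $m$, covariance function $K$ and $\E\|X\|^2<\infty$. Here and below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2=L^2[0,1]$. The covariance operator $\cK u(t)=\langle K(t,\cdot),u\rangle$ has no bounded inverse, so the distance of \citet{mah36} cannot be carried over to $L^2$ as it stands. \citet{bbc18} solved this problem by smoothing the curves into the reproducing kernel Hilbert space (RKHS) $\cH(K)$, with norm $\|\cdot\|_K$. For a fixed $\alpha>0$ and $x,y\in L^2$, they set
\begin{equation}\label{eq:def}
x_\alpha=\operatorname*{argmin}_{g\in\cH(K)}\big\{\|x-g\|^2+\alpha\|g\|_K^2\big\},
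\qquad M_\alpha(x,y)=\|x_\alpha-y_\alpha\|_K .
\end{equation}
Given independent copies $X_1,\dots,X_n$ of $X$ with average $\bar X$, the estimator $\wh M_{\alpha,n}$ is obtained on replacing $K$ with
\[
\wh K(s,t)=\frac1n\sum_{i=1}^n\big(X_i(s)-\bar X(s)\big)\big(X_i(t)-\bar X(t)\big),
\]
whose integral operator is denoted by $\wh\cK$. The main result of \citet[Theorem 2 and Corollary 3]{bbc18} is that
\begin{equation}\label{eq:main}
\wh M_{\alpha,n}(f,\bar X)\longrightarrow M_\alpha(f,m)\quad\text{a.s., as } n\to\infty,
\end{equation}
both for $f=X$ and for each fixed $f\in L^2$. Our purpose is to give a simpler proof of \eqref{eq:main}. Results of that paper are quoted with the numbering of its arXiv version.

\medskip
\noindent\textit{On the difficulty of the proof, and how to avoid it}

One can write $M_\alpha(x,0)=\|\cK^{1/2}(\cK+\alpha\I)^{-1}x\|$, where $\I$ is the identity. This expression is nonlinear in $\cK$. If the true and the estimated distances are compared at the same point $x$, one has to find out what happens to it when $\cK$ is perturbed.

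We compare them at two nearby points instead. Write $x=\cK u+\alpha u$, and put $x_n=\wh\cK u+\alpha u$ with the \emph{same, non-random} $u$. Then
\[
M_\alpha(x,0)^2=\langle\cK u,u\rangle
\qquad\text{and}\qquad
\wh M_{\alpha,n}(x_n,0)^2=\langle\wh\cK u,u\rangle
\]
are just the variance and the sample variance of the real variable $\langle X,u\rangle$. By the law of large numbers the second tends to the first, and $x_n\to x$. The cost of moving from $x_n$ back to $x$ is at most $\|x_n-x\|/(2\sqrt\alpha)$, whatever the sample may be.

\medskip
\noindent\textit{The organization of this note}

Section \ref{sec:approach} derives the required inequality from definition \eqref{eq:def} and comments on earlier work. The proof of \eqref{eq:main} is in Section \ref{sec:consist}. Section \ref{sec:further}, which is not needed for that proof, deals with invariance, limit distributions and the speed of convergence.

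\section{An elementary approach to the functional Mahalanobis distance}\label{sec:approach}

This section is deterministic. To treat $K$ and $\wh K$ together, we call a \emph{kernel} any measurable, symmetric, positive semidefinite function $C$ on $[0,1]^2$ with $\int_0^1C(t,t)\,\mathrm{d}t<\infty$. Its operator $\cC u(t)=\langle C(t,\cdot),u\rangle$ is bounded on $L^2$, since $C(s,t)^2\le C(s,s)C(t,t)$. The continuity and strict positive definiteness assumed by \citet{bbc18} will not be used.

\subsection{RKHS's and the smoothed curve}

Recall that $\cH(C)$ is the Hilbert space of functions on $[0,1]$ in which the $C(t,\cdot)$ span a dense subspace and $h(t)=\langle h,C(t,\cdot)\rangle_C$ for all $h$ and $t$. The following lemma only unpacks definition \eqref{eq:def}. It is a standard computation, which we include so that the argument starts from the definition.

\begin{lemma}\label{lem:def}
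Let $C$ be a kernel. Every $x\in L^2$ can be written as $x=\cC u+\alpha u$ for a unique $u\in L^2$. The minimizer in \eqref{eq:def}, with $C$ in place of $K$, is $x_\alpha=\cC u$, and $\|x_\alpha\|_C^2=\langle\cC u,u\rangle$.
\end{lemma}

\begin{proof}
Let $u\in L^2$. As $h(t)^2\le C(t,t)\|h\|_C^2$, the functional $h\mapsto\langle u,h\rangle$ is bounded on $\cH(C)$. Taking $h=C(t,\cdot)$ shows that its Riesz representer is $\cC u$. Thus
\begin{equation}\label{eq:repr}
\cC u\in\cH(C),\qquad \langle\cC u,h\rangle_C=\langle u,h\rangle\quad\text{for all }h\in\cH(C).
\end{equation}
In particular $\langle\cC u,u\rangle=\|\cC u\|_C^2\ge0$. Hence $\langle\cC u+\alpha u,v\rangle$ is an inner product on $L^2$ equivalent to the usual one, and Riesz's theorem gives a unique $u$ with $\cC u+\alpha u=x$. At $g=\cC u+h$, the criterion in \eqref{eq:def} equals
\[
\|\alpha u-h\|^2+\alpha\|\cC u+h\|_C^2
=\alpha^2\|u\|^2+\alpha\|\cC u\|_C^2+\|h\|^2+\alpha\|h\|_C^2,
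\]
because the cross terms cancel by \eqref{eq:repr}. The unique minimum is at $h=0$.
\end{proof}

So $x_\alpha=(\cC+\alpha\I)^{-1}\cC x$, which for $C=\wh K$ is the formula that \citet{bbc18} use to define their estimator. Since $x_\alpha$ is linear in $x$, the function $N_C(x):=\|x_\alpha\|_C$ is a seminorm on $L^2$. By the lemma,
\begin{equation}\label{eq:N}
N_C(\cC u+\alpha u)=\langle\cC u,u\rangle^{1/2}\qquad\text{for all }u\in L^2 .
\end{equation}
From now on we write $N=N_K$, $\wh N=N_{\wh K}$ and $c=1/(2\sqrt\alpha)$. In this notation, $M_\alpha(x,y)=N(x-y)$ and $\wh M_{\alpha,n}(x,y)=\wh N(x-y)$.

\subsection{The basic inequality}

\begin{proposition}\label{prop:basic}
For every kernel $C$, the seminorm $N_C$ is $c$-Lipschitz on $L^2$. Consequently, for all $x,u\in L^2$,
\begin{equation}\label{eq:basic}
\big|N_C(x)-\langle\cC u,u\rangle^{1/2}\big|\le c\,\|x-\cC u-\alpha u\| .
\end{equation}
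\end{proposition}

\begin{proof}
Any $z\in L^2$ has the form $z=\cC v+\alpha v$, and then
\[
4\alpha N_C(z)^2=4\langle\cC v,\alpha v\rangle=\|\cC v+\alpha v\|^2-\|\cC v-\alpha v\|^2\le\|z\|^2 .
\]
Hence $|N_C(x)-N_C(y)|\le N_C(x-y)\le c\|x-y\|$. For \eqref{eq:basic}, take $y=\cC u+\alpha u$ and use \eqref{eq:N}.
\end{proof}

\subsection{Some previous proofs and related ideas}\label{sec:previous}

The proof of \eqref{eq:main} in \citet{bbc18} has four ingredients.
\begin{itemize}
\item The eigenfunction description of the RKHS, which leads to the expression $\|\cK^{1/2}(\cK+\alpha\I)^{-1}x\|$ (their Lemma 1 and Proposition 1).
\item The convergence of $\wh\cK$ in Hilbert--Schmidt norm, hence in operator norm (their Lemma 3).
\item A perturbation theorem for inverse operators (their Lemma 2).
\item The norm continuity of the operator square root, taken from the functional calculus \citep[Theorem VIII.20]{rs80}.
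\end{itemize}
None of them appears in our proof. Lemma \ref{lem:def} takes the place of the first. The second is reduced to the convergence of the vector $\wh\cK u$ for a fixed $u$. The last two give way to the one-line computation in Proposition \ref{prop:basic}.

Later work has widened the scope of \eqref{eq:main}. \citet[Propositions 5.1 and 5.2]{orf23} allow trimmed estimators of the mean and the covariance, assumed to be strongly consistent, and a convergent sequence of parameters $\alpha_n$. \citet[Section 3.4]{zcg25} allow any separable Hilbert space and non-injective covariance operators, and obtain the rate $O_P(n^{-1/4})$. We return to these extensions in Remarks \ref{rem:hilbert} and \ref{rem:stab} and in Section \ref{sec:speed}.

Our tools are classical. The formula for $x_\alpha$ is that of regularized least squares \citep[Proposition 8.6]{cz07}. The constant $1/(2\sqrt\alpha)$ is the usual stability bound of Tikhonov regularization \citep[Chapter 2]{kir96}, and the link between $M_\alpha$ and that method is explicit in both papers just cited. Testing a sequence of operators on vectors of the form $\cK u+\alpha u$ is the standard way to prove strong resolvent convergence \citep[Theorem VIII.25]{rs80}. The contribution of this note is to combine these ideas in \eqref{eq:basic}, and so to reduce \eqref{eq:main} to the convergence of sample averages. We are not aware of an earlier proof along these lines.

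\section{Consistency of the estimator}\label{sec:consist}

The only probabilistic tool is the strong law of large numbers of \citet{mou53}: \emph{if $V_1,V_2,\dots$ are i.i.d.\ in a separable Hilbert space and $\E\|V_1\|<\infty$, then their averages $\bar V_n$ converge a.s.\ in norm to $\E V_1$.} It follows directly from the real case. Indeed, assume $\E V_1=0$ and let $P_k$ project onto the first $k$ vectors of an orthonormal basis. The real strong law, applied to the coordinates of $P_kV_i$ and to $\|V_i-P_kV_i\|$, gives $\limsup_n\|\bar V_n\|\le\E\|V_1-P_kV_1\|$ a.s. This bound tends to $0$ as $k\to\infty$, by dominated convergence.

\begin{theorem}\label{thm:main}
Assume $\E\|X\|^2<\infty$. There is an event of probability one on which
\[
\wh M_{\alpha,n}(f,\bar X)\longrightarrow M_\alpha(f,m)\qquad\text{for every }f\in L^2 .
\]
In particular $\wh M_{\alpha,n}(X,\bar X)\to M_\alpha(X,m)$ a.s., whether or not the trajectory $X$ is independent of the sample.
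\end{theorem}

\begin{proof}
Fix $x\in L^2$ and write $x=\cK u+\alpha u$. The vectors $X_i$ and $\langle X_i,u\rangle X_i$ have integrable norms, so the strong law gives, a.s., $\bar X\to m$ and
\[
\wh\cK u=\frac1n\sum_{i=1}^n\langle X_i,u\rangle X_i-\langle\bar X,u\rangle\bar X
\ \longrightarrow\ \E[\langle X,u\rangle X]-\langle m,u\rangle m=\cK u .
\]
By \eqref{eq:basic},
\[
\big|\wh N(x)-\langle\wh\cK u,u\rangle^{1/2}\big|\le c\,\|\cK u-\wh\cK u\|\longrightarrow0 ,
\]
and therefore $\wh N(x)\to\langle\cK u,u\rangle^{1/2}=N(x)$ a.s.

Now let $z_1,z_2,\dots$ be dense in $L^2$. With probability one, $\bar X\to m$ and $\wh N(z_j)\to N(z_j)$ for all $j$. Since $\wh N$ and $N$ are $c$-Lipschitz, for every $f$ and $j$ we have
\[
|\wh N(f-\bar X)-N(f-m)|\le c\|\bar X-m\|+|\wh N(z_j)-N(z_j)|+2c\|f-m-z_j\| .
\]
Let $n\to\infty$ and then take the infimum over $j$.
\end{proof}

\begin{remark}\label{rem:hilbert}
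In any real separable Hilbert space, \eqref{eq:N} defines a seminorm for each bounded, self-adjoint, nonnegative operator $\cC$. With this definition the proofs of Proposition \ref{prop:basic} and Theorem \ref{thm:main} hold word for word. This is the setting in which \citet{zcg25} prove consistency.
\end{remark}

\begin{remark}\label{rem:stab}
The argument is not tied to the sample covariance or to a fixed $\alpha$. Let $x=\cC u+\alpha u$, and suppose that $x_n\to x$, that $\alpha_n\to\alpha$, and that the kernels $C_n$ satisfy $\cC_nu\to\cC u$ for this one $u$. Then $x_n-\cC_nu-\alpha_nu\to0$. By \eqref{eq:basic}, $N_{C_n}(x_n)$, computed with parameter $\alpha_n$, tends to $N_C(x)$. This gives the continuity in $\alpha$ of \citet[Proposition 3]{bbc18} and the two results of \citet{orf23} quoted above. It also shows that $\wh N(x)$ is a continuous, hence measurable, function of $(x,X_1,\dots,X_n)$.
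\end{remark}

\section{Some further consequences}\label{sec:further}

We first recover the two remaining theorems of \citet{bbc18}, their Theorems 1 and 3, and then bound the estimation error.

\subsection{Invariance}

\begin{proposition}
Let $L$ be a linear isometry of $L^2$ into itself. Then $M_\alpha(Lx,Ly)$, computed with the covariance operator $\cK_L$ of $LX$, equals $M_\alpha(x,y)$.
\end{proposition}

\begin{proof}
Write $x-y=\cK u+\alpha u$. As $\cK_LLu=\E[\langle L(X-m),Lu\rangle L(X-m)]=L\cK u$, we have $Lx-Ly=\cK_LLu+\alpha Lu$. By \eqref{eq:N}, the two squared distances are $\langle L\cK u,Lu\rangle$ and $\langle\cK u,u\rangle$, which are equal.
\end{proof}

\subsection{Asymptotic distributions}

Here eigenvalues are needed, but only to describe the limit. The operator $\cK$ is compact and self-adjoint, so $L^2$ has an orthonormal basis $\{e_j\}$ with $\cK e_j=\lambda_je_j$ and $\lambda_j\ge0$. If $x=\cK u+\alpha u$, then $\langle u,e_j\rangle=\langle x,e_j\rangle/(\lambda_j+\alpha)$. Let $W$ be a centered Gaussian element of $L^2$ with covariance operator $\cK$. Its coordinates $\langle W,e_j\rangle$ are independent centered normal variables with variances $\lambda_j$, so \eqref{eq:N} gives
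\begin{equation}\label{eq:gauss}
N(W)^2=\sum_{j=1}^\infty\frac{\lambda_j\langle W,e_j\rangle^2}{(\lambda_j+\alpha)^2}
\ \stackrel{\rm d}{=}\ Q:=\sum_{j=1}^\infty\frac{\lambda_j^2}{(\lambda_j+\alpha)^2}\,Y_j ,
\end{equation}
where the $Y_j$ are independent $\chi_1^2$ variables. Taking $W=X-m$ in \eqref{eq:gauss} and applying Theorem \ref{thm:main}, we obtain Corollary 4 of \citet{bbc18}, with a square that is missing from the statement there.

\begin{corollary}
If $X$ is Gaussian, then $\wh M_{\alpha,n}(X,\bar X)^2\std Q$.
\end{corollary}

Like the original proof, the next one uses the central limit theorem in Hilbert space \citep[Theorem 8.1.1]{he15}: \emph{if $\E\|X\|^2<\infty$, then $W_n:=\sqrt n(\bar X-m)$ converges in distribution in $L^2$ to $W$.}

\begin{theorem}
Assume $\E\|X\|^2<\infty$. Then $\sqrt n\,\wh M_{\alpha,n}(\bar X,m)\std Q^{1/2}$.
\end{theorem}

\begin{proof}
The statistic is $\wh N(W_n)$, and $N(W_n)\std N(W)$ because $N$ is continuous. By \eqref{eq:gauss} and Slutsky's theorem, it suffices to show that $\Delta_n:=|\wh N(W_n)-N(W_n)|\to0$ in probability. With the $z_j$ from the proof of Theorem \ref{thm:main}, put $d_k(x)=2c\min_{j\le k}\|x-z_j\|$. The Lipschitz property gives
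\[
\Delta_n\le\max_{j\le k}|\wh N(z_j)-N(z_j)|+d_k(W_n).
\]
For fixed $k$, the maximum tends to $0$ a.s.\ and $d_k(W_n)\std d_k(W)$. Hence, for $\varepsilon>0$,
\[
\limsup_n\Prob(\Delta_n>2\varepsilon)\le\Prob(d_k(W)\ge\varepsilon).
\]
The right-hand side tends to $0$ as $k\to\infty$, since $d_k\to0$ pointwise.
\end{proof}

\subsection{Uniformity and speed of convergence}\label{sec:speed}

The original proof also gives uniform convergence on bounded sets of curves, although this is not stated there. Nothing is lost in this respect: if the convergence of $\wh K$ is put into \eqref{eq:basic}, one gets the same uniformity, as well as a rate faster than the $O_P(n^{-1/4})$ mentioned in Section \ref{sec:previous}.

\begin{proposition}
\begin{enumerate}
\item[(a)] If $\E\|X\|^2<\infty$, then a.s.\ the convergence in Theorem \ref{thm:main} is uniform in $f$ on every bounded subset of $L^2$.
\item[(b)] If $\E\|X\|^4<\infty$, then $\wh M_{\alpha,n}(f,\bar X)-M_\alpha(f,m)=O_P(n^{-1/2})$ for every fixed or random $f\in L^2$ that does not vary with $n$.
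\end{enumerate}
\end{proposition}

\begin{proof}
Let $\delta_n$ be the norm of $\wh K-K$ in $L^2([0,1]^2)$, so that $\|\wh\cK v-\cK v\|\le\delta_n\|v\|$ for all $v$, by the Cauchy--Schwarz inequality. Write $f-m=\cK u+\alpha u$, $\sigma=\langle\cK u,u\rangle^{1/2}$ and $\wh\sigma=\langle\wh\cK u,u\rangle^{1/2}$. By \eqref{eq:N} and \eqref{eq:basic},
\begin{equation}\label{eq:error}
|\wh M_{\alpha,n}(f,\bar X)-M_\alpha(f,m)|\le c\|\bar X-m\|+c\,\delta_n\|u\|+|\wh\sigma-\sigma| .
\end{equation}
Also $|\wh\sigma^2-\sigma^2|\le\delta_n\|u\|^2$. Finally, with $Z_i=X_i-m$ and $\bar Z=\bar X-m$,
\begin{equation}\label{eq:Khat}
\wh K(s,t)-K(s,t)=\frac1n\sum_{i=1}^n\big(Z_i(s)Z_i(t)-K(s,t)\big)-\bar Z(s)\bar Z(t),
\end{equation}
where the summands are i.i.d.\ and centered, and $Z_i(s)Z_i(t)$ has norm $\|Z_i\|^2$ in $L^2([0,1]^2)$.

\smallskip
\noindent(a) The strong law, applied to \eqref{eq:Khat}, gives $\delta_n\to0$ a.s. Moreover $|\wh\sigma-\sigma|\le|\wh\sigma^2-\sigma^2|^{1/2}\le\delta_n^{1/2}\|u\|$, and $\|u\|\le\|f-m\|/\alpha$ because $\alpha\|u\|^2\le\langle f-m,u\rangle$. The claim follows from \eqref{eq:error}.

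\smallskip
\noindent(b) The average in \eqref{eq:Khat} has mean squared norm at most $\E\|Z_1\|^4/n$, and $\E\|\bar Z\|^2=\E\|Z_1\|^2/n$. So $\delta_n$ and $\|\bar X-m\|$ are $O_P(n^{-1/2})$. If $\sigma>0$, then $|\wh\sigma-\sigma|\le\delta_n\|u\|^2/\sigma$. If $\sigma=0$, then $u$ belongs to $S=\{v:\E\langle Z_1,v\rangle^2=0\}$. With probability one, all the $Z_i$ are orthogonal to a fixed countable dense subset of $S$, hence to $S$, and then $\wh\sigma=0$. Thus, a.s., the last two terms of \eqref{eq:error} are at most $\delta_n$ times a finite factor that depends on $f$ but not on $n$. This proves (b).
\end{proof}

\end{document}
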